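\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}[prop]{Corollary}
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Covering an endless quantum stream\\ via a maximal trace inequality}
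\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a maximal trace inequality for product states. It controls a union of noncommuting tests by one path functional of the classical Nussbaum--Szko\l a random walk.
As applications, we determine the error of causal privacy amplification, causal decoupling, and convex splitting and random soft covering on trees. In these tasks the output is released while the source is still arriving, and a single error criterion covers the whole, possibly infinite, output.
For independent sources with side information on separable Hilbert spaces, the trace-distance error is the probability that the walk ever crosses the output schedule, up to a logarithmic shift of the schedule and an arbitrarily small additive term. For correlated sources it is, with the same precision, a simultaneous smoothing distance.
In particular, consider a finite-dimensional i.i.d.\ source with conditional entropy $H>0$ and conditional information variance $V>0$. To leading order, the least amount by which an everlasting secret key must lag behind $tH$ is $\sqrt{2Vt\log\log t}$ in trace distance and $\sqrt{Vt\log t}$ in relative entropy.
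\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Error estimates for quantum covering problems, such as privacy amplification, soft covering, convex splitting and decoupling, often rest on a single operator inequality. Cheng, Gao, Hirche, Huang and Liu \cite{CGHHL} found a trace inequality that removes the dimension of the side information from all of these estimates. Their bounds concern one block of data, as do the later results on constants and exponents \cite{Gour,BCY,CGLQ}. A random number generator or a key distribution link, however, runs with no fixed end. One would like to release key as the data arrive, and to have one guarantee for everything that is ever released. This asks for estimates that depend on neither the dimension nor the running time.

For a classical source, the natural tool is a stopping time: one discards the paths on which the information spectrum ever falls below the amount of output. For a quantum source, the corresponding tests at different times do not commute. A union bound over time is too weak, since at the Gaussian scale each of its many terms is already a constant.

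In this paper, we prove a maximal trace inequality that takes the place of the stopping time. Let $\rho=\bigotimes_i\rho_i$ and $\sigma=\bigotimes_i\sigma_i$. Let $S_t$ be the random walk whose steps are the log-likelihood ratios of the Nussbaum--Szko\l a distributions \cite{NS} of the pairs $(\rho_i,\sigma_i)$; see \eqref{eq:walk}. Then, for all real $\theta_t$ and all $Q_t\geq0$ acting on the first $t$ systems,
\begin{align}\label{eq:goal}
\Tr\left[\rho\,\frac{\sum_t Q_t}{\I+\sum_t Q_t}\right]
\leq \EE\left[\left(\frac{\sum_t \e^{\theta_t-S_t}}{1+\sum_t \e^{\theta_t-S_t}}\right)^{2}\right]
+\frac12\sum_t\sqrt{\e^{-\theta_t}\Tr[\sigma_{\leq t}Q_t]}.
\end{align}
In the first term on the right, a path is counted at most once, however often it crosses the thresholds.

We apply \eqref{eq:goal} to causal forms of
\begin{itemize}
\item privacy amplification against quantum side information (Section~\ref{sec:PA}),
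\item convex splitting and soft covering (Section~\ref{sec:tree}),
\item quantum information decoupling (Section~\ref{sec:dec}).
\end{itemize}
For privacy amplification, let $b_t$ be the key length after $t$ symbols, and let $\eps$ be the trace distance of the whole key from an ideal key. The results are as follows.
\begin{enumerate}
\item For independent sources, the optimal error is a ruin probability (Theorem~\ref{theo:ruin}). For any $\delta\in(0,1)$ and $a_t=2\log(2t^2/\delta)$,
\begin{align}\label{eq:intro-ruin}
\Pr\{\exists t: S_t<b_t-a_t\}-2\delta\;\leq\;\eps\;\leq\;\Pr\{\exists t: S_t<b_t+3a_t\}+6\delta ,
\end{align}
where $t$ runs over the times at which key is released. The horizon and the eavesdropper's dimension may be infinite. The lower bound holds for every causal hash family, and the upper bound is attained by a family that does not depend on the source.
\item For finite-dimensional i.i.d.\ sources with $H,V>0$, this gives exact limit laws (Section~\ref{sec:limits}). Over a finite horizon, the error tends to a Brownian crossing probability. Over an infinite horizon, the Kolmogorov--Erd\H{o}s integral test decides whether the error can be made arbitrarily small or must equal one. The critical lag behind $tH$ is $\sqrt{2Vt\log\log t}$. Under the relative entropy criterion of \cite{CGHHL} it is larger, namely $\sqrt{Vt\log t}$.
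\item For arbitrarily correlated sources, the error is characterized by the squared Bures distance to the operators that meet all of the min-entropy deadlines at once (Theorem~\ref{theo:general}).
\end{enumerate}
For comparison, hashing separate blocks of length $L$ delays the key by up to $L$ symbols and loses about $\sqrt L$ nats per block. This rough count gives a lag of order $t^{2/3}$ at best. Since \eqref{eq:intro-ruin} has additive terms, it does not determine large-deviation exponents.

For a single deadline, the second-order rates in trace distance are due to Shen, Gao and Cheng \cite{SGC}, and refined one-shot bounds are given in \cite{RT,RC,Wilde}. We claim no novelty for that case. The stream extractors of \cite{Luan} implement an extractor of fixed input length. Drescher and Fawzi \cite{DF} smooth nested marginals simultaneously, with an error that grows with their number. The noncommutative maximal inequalities of Cuculescu \cite{Cuc} and Junge \cite{Junge} are norm estimates and do not identify a crossing probability. The classical precedents are the pointwise law of the iterated logarithm for compression \cite{Kon}, sequential binning \cite{DCS}, and the random-walk analysis of multiplicative cascades \cite{KP,Lyons}.

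Our proof truncates $\sqrt\rho$ in the eigenbases of $\rho$ and $\sigma$, as is done for one threshold in hypothesis testing \cite{Li,DPR}. It then passes from tests to smoothing by a minimax argument, as in \cite{ABJT}. The new ingredient is a cutoff that depends on the whole path, yet splits at \emph{every} time into an average of products of a past factor and a future factor. The splitting costs nothing as the number of thresholds grows.

Section~\ref{sec:main} proves \eqref{eq:goal} and its consequence for smoothing. Section~\ref{sec:app} contains the applications, and Appendix~\ref{sec:lemmas} collects auxiliary lemmas.

\section{Main Result: A Maximal Trace Inequality}\label{sec:main}

Hilbert spaces are separable and logarithms are natural. We write $\langle X,Y\rangle=\Tr[X^*Y]$, and $\|\cdot\|_p$ for the Schatten norms.

For $i=1,\dots,n$, let $\rho_i$ be a state on $\HH_i$, and let $\sigma_i\geq0$ be a trace-class operator whose support contains that of $\rho_i$. The subscripts $\leq t$ and $>t$ denote tensor products over the corresponding indices, and $\rho=\rho_{\leq n}$. Let $\rho_i=\sum_{\lambda>0}\lambda P_{i,\lambda}$ and $\sigma_i=\sum_{\mu>0}\mu \Pi_{i,\mu}$ be the spectral decompositions. Take independent random pairs $(\lambda_i,\mu_i)$, and define the \emph{Nussbaum--Szko\l a walk} by
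\begin{align}\label{eq:walk}
\Pr\{(\lambda_i,\mu_i)=(\lambda,\mu)\}=\lambda\Tr[P_{i,\lambda}\Pi_{i,\mu}],
\qquad S_t:=\sum_{i\leq t}\log\frac{\mu_i}{\lambda_i}.
\end{align}
When they exist, the mean of the $i$-th step is $-D(\rho_i\Vert\sigma_i)$ and its variance is the relative entropy variance of \cite{TH,Li}. Note also that $\EE[\e^{S_t}]\leq\Tr[\sigma_{\leq t}]<\infty$.

\begin{theo}[Maximal trace inequality]\label{theo:max}
Let $\T\subseteq\{1,\dots,n\}$, let $(\theta_t)_{t\in\T}$ be real numbers, and put $N=\sum_{t\in\T}\e^{\theta_t-S_t}$. There are states $\varsigma_t$ on $\HH_{>t}$ with the following property. For all bounded $Q_t\geq0$ on $\HH_{\leq n}$, and $Q=\sum_{t\in\T}Q_t$,
\begin{align}\label{eq:max}
\Tr\left[\rho\,\frac{Q}{\I+Q}\right]\leq \EE\left[\left(\frac{N}{1+N}\right)^2\right]
+\frac12\sum_{t\in\T}\sqrt{\e^{-\theta_t}\Tr\left[(\sigma_{\leq t}\otimes\varsigma_t)Q_t\right]}.
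\end{align}
\end{theo}

If $Q_t$ acts on the first $t$ systems only, then $\varsigma_t$ drops out and we obtain \eqref{eq:goal}.

\begin{proof}
\emph{Step 1: from random variables to operators.}
For a set $J$ of indices and a square-integrable function $f$ of $(\lambda_i,\mu_i)_{i\in J}$, put
\[
\Xi_J(f):=\sum_{(\lambda_i,\mu_i)_{i\in J}} f\big((\lambda_i,\mu_i)_{i\in J}\big)\bigotimes_{i\in J}\sqrt{\lambda_i}\,\Pi_{i,\mu_i}P_{i,\lambda_i}.
\]
We omit $J$ when $J=\{1,\dots,n\}$. The tensor products in this sum are mutually orthogonal Hilbert--Schmidt operators, and their squared norms are the probabilities of the corresponding outcomes. Hence
\begin{align}\label{eq:iso}
\langle\Xi_J(f),\Xi_J(g)\rangle=\EE[\bar f g],\qquad \Xi(1)=\sqrt\rho .
\end{align}
Suppose that $f$ depends on the indices $\leq t$ and $g$ on the indices $>t$. Then
\begin{align}\label{eq:rules}
\Xi(fg)=\Xi_{\leq t}(f)\otimes\Xi_{>t}(g),\qquad
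\Xi_{\leq t}(f)\sqrt{\rho_{\leq t}}=\sqrt{\sigma_{\leq t}}\;\Xi_{\leq t}\big(\e^{-S_t/2}f\big),
\end{align}
where the second identity requires $\e^{-S_t/2}f$ to be square-integrable. Both identities hold term by term, the second because $\Pi_{i,\mu}P_{i,\lambda}\sqrt{\rho_i}=\sqrt{\lambda/\mu}\,\sqrt{\sigma_i}\,\Pi_{i,\mu}P_{i,\lambda}$. Define
\[
\xi:=\Xi\left(\frac1{1+N}\right),\qquad \Gamma:=\xi\sqrt\rho .
\]
By \eqref{eq:iso}, $\|\sqrt\rho-\xi\|_2^2$ is the first term on the right-hand side of \eqref{eq:max}.

\emph{Step 2: separating the past from the future.}
Fix $t\in\T$, and write $1+N=p+\e^{\theta_t-S_t}q$, where
\[
p:=1+\sum_{j\in\T,\,j<t}\e^{\theta_j-S_j}\geq1,\qquad
q:=\sum_{j\in\T,\,j\geq t}\e^{\theta_j-\theta_t-(S_j-S_t)}\geq1 .
\]
Here $p$ depends only on the indices $\leq t$, and $q$ only on the indices $>t$. The probability measure $w(\mathrm{d}u)=\mathrm{d}u/\cosh(\pi u)$ on $\mathbb R$ has characteristic function $v\mapsto1/\cosh(v/2)$. Evaluating it at $v=\log(x/y)$ gives
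\[
\frac1{x+y}=\frac12\int x^{-\frac12+\ii u}\,y^{-\frac12-\ii u}\,w(\mathrm{d}u),\qquad x,y>0 .
\]
Therefore
\[
\frac1{1+N}=\frac{\e^{-\theta_t/2}}2\int \e^{S_t/2}f_u\,g_u\,w(\mathrm{d}u),
\qquad f_u:=p^{-\frac12+\ii u}\e^{\ii u(S_t-\theta_t)},\quad g_u:=q^{-\frac12-\ii u}.
\]
We have $|f_u|,|g_u|\leq1$ and $\EE[\e^{S_t}]<\infty$, so the integrand is bounded and continuous in $L^2$. Put $Y_u=\Xi_{\leq t}(f_u)$ and $Z_u=\Xi_{>t}(g_u)$. Then $\|Y_u\|_2,\|Z_u\|_2\leq1$, and \eqref{eq:rules} yields
\[
\Gamma=\frac{\e^{-\theta_t/2}}2\int\big(\sqrt{\sigma_{\leq t}}\otimes Z_u\big)\big(Y_u\otimes\sqrt{\rho_{>t}}\big)\,w(\mathrm{d}u).
\]
The operator $\int Z_uZ_u^*\,w(\mathrm{d}u)$ has trace at most one. Let $\varsigma_t$ be any state that dominates it. H\"older's inequality and the concavity of the square root give, for every bounded $Q_t\geq0$,
\begin{align}\label{eq:split}
\big\|\sqrt{Q_t}\,\Gamma\big\|_1
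\leq\frac{\e^{-\theta_t/2}}2\int\big\|\sqrt{Q_t}\big(\sqrt{\sigma_{\leq t}}\otimes Z_u\big)\big\|_2\,w(\mathrm{d}u)
\leq\frac12\sqrt{\e^{-\theta_t}\Tr[(\sigma_{\leq t}\otimes\varsigma_t)Q_t]} .
\end{align}

\emph{Step 3: combining the tests.}
Let $R=(\I+Q)^{-1}$ and $T=RQ$. Since $T^2\leq T$,
\[
\Tr[\rho T]=\langle T\sqrt\rho,\sqrt\rho-\xi\rangle+\Tr[T\Gamma]
\leq\frac12\Tr[\rho T]+\frac12\|\sqrt\rho-\xi\|_2^2+|\Tr[T\Gamma]| .
\]
Moreover, $RQ_tR\leq RQR\leq\I/4$, so $\|R\sqrt{Q_t}\|_\infty\leq\frac12$. Consequently,
\[
2\,|\Tr[T\Gamma]|\leq2\sum_{t\in\T}\big\|R\sqrt{Q_t}\big\|_\infty\big\|\sqrt{Q_t}\,\Gamma\big\|_1\leq\sum_{t\in\T}\big\|\sqrt{Q_t}\,\Gamma\big\|_1 .
\]
The last two displays and \eqref{eq:split} prove \eqref{eq:max}.
\end{proof}

Theorem~\ref{theo:max} determines the cost of smoothing all initial segments of a product state at once. For thresholds $\theta=(\theta_t)_{t\in\T}$ and margins $a_t\geq0$, define
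\begin{align}\label{eq:ruin}
r(\theta):=\Pr\{S_t<\theta_t\text{ for some }t\in\T\},\qquad \delta:=\sum_{t\in\T}\e^{-a_t/2}.
\end{align}
Sequences are added termwise, and a number added to a sequence is added to each term.

\begin{theo}[Pathwise smoothing]\label{theo:smooth}
For product operators as above, the following hold.
\begin{enumerate}
\item[(a)] There are a Hilbert--Schmidt operator $\xi$ and states $\varsigma_t$ on $\HH_{>t}$ such that
\[
\xi\xi^*\leq\e^{-\theta_t}\sigma_{\leq t}\otimes\varsigma_t\quad\text{for all }t\in\T,\qquad \|\sqrt\rho-\xi\|_2^2\leq r(\theta+a)+\delta .
\]
\item[(b)] If $\Tr_{>t}[\xi\xi^*]\leq\e^{-\theta_t}\sigma_{\leq t}$ for all $t\in\T$, then $\|\sqrt\rho-\xi\|_2^2\geq r(\theta-a)-2\delta$.
\end{enumerate}
\end{theo}

\begin{proof}
(a) Apply Theorem~\ref{theo:max} with thresholds $\theta+a/2$. If $S_t\geq\theta_t+a_t$ for all $t\in\T$, then $N\leq\delta$, and so $(N/(1+N))^2\leq\delta/4$. The first term in \eqref{eq:max} is thus at most $r(\theta+a)+\delta/4$. Put $y_t=\e^{-\theta_t}\Tr[(\sigma_{\leq t}\otimes\varsigma_t)Q_t]$. Since $\frac12\sqrt{\e^{-a_t/2}y_t}\leq y_t+\e^{-a_t/2}/16$, we get
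\[
\Tr\left[\rho\,\frac{Q}{\I+Q}\right]-\sum_{t\in\T}y_t\leq r(\theta+a)+\delta .
\]
The states $\varsigma_t$ do not depend on the $Q_t$, so Lemma~\ref{lemm:dual} provides $\xi$.

(b) For $t\in\T$, let $B_t$ be a finite set of outcomes $(\lambda_i,\mu_i)_{i\leq t}$ for which $t$ is the first time in $\T$ with $S_t<\theta_t-a_t$. These events are disjoint. Call their union $B$, and put $W_t=\sum_{B_t}\bigotimes_{i\leq t}\Pi_{i,\mu_i}P_{i,\lambda_i}$. Then $\Xi(1_{B_t})=(W_t\otimes\I)\sqrt\rho$. By the Cauchy--Schwarz inequality,
\[
|\langle\Xi(1_{B_t}),\xi\rangle|^2\leq\Tr[(W_tW_t^*\otimes\I)\xi\xi^*]
\leq\e^{-\theta_t}\big\|\sqrt{\sigma_{\leq t}}\,W_t\big\|_2^2
=\EE\big[\e^{S_t-\theta_t}1_{B_t}\big]\leq\e^{-a_t}.
\]
Together with \eqref{eq:iso}, this gives
\[
\|\sqrt\rho-\xi\|_2^2\geq2\operatorname{Re}\langle\Xi(1_B),\sqrt\rho-\xi\rangle-\|\Xi(1_B)\|_2^2\geq\Pr\{B\}-2\delta .
\]
As the finite sets grow, $\Pr\{B\}$ increases to $r(\theta-a)$.
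\end{proof}

\begin{remark}\label{rem:margin}
For any $\delta_0\in(0,1)$, the margins $a_t=2\log(2t^2/\delta_0)$ give $\delta\leq\delta_0$, whatever $n$ and $\T$ are. The first-crossing events in the proof of (b) belong to the classical walk. No measurement of the quantum source is involved.
\end{remark}

\section{Applications}\label{sec:app}

We first prove two error estimates for a general causal scheme (Section~\ref{sec:causal}). They use two properties of the scheme, which we check for each task in Sections~\ref{sec:PA}--\ref{sec:dec}. The limit laws follow in Section~\ref{sec:limits}.

\subsection{Causal Schemes}\label{sec:causal}

\begin{defn}[Causal scheme]\label{defn:scheme}
Let $\rho$ be a state on $\sA_1\cdots\sA_n\sE$, where each $\sA_t$ is finite-dimensional.
\begin{enumerate}
\item Alice and Eve learn a public seed that is independent of the source. Eve holds $\sE$.
\item At time $t$, Alice receives $\sA_t$ and applies an isometry $\sF_{t-1}\sA_t\to\sC_t\sF_t$, which may depend on the seed. Her initial memory $\sF_0$ is trivial.
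\item She releases the finite-dimensional register $\sC_t$, whose target state is $\pi_t>0$, and keeps $\sF_t$.
\end{enumerate}
A time $t$ is \emph{active} if $\dim\sC_t>1$. Let $V_t:\sA_{\leq t}\to\sC_{\leq t}\sF_t$ be the composition of the first $t$ isometries, and let $\Phi_t=\Tr_{\sF_t}[V_t(\cdot)V_t^*]$. The real and ideal states are $\omega=\Phi_n(\rho)$ and $\bar\omega=\pi_{\leq n}\otimes\rho_\sE$. The errors, averaged over the seed, are
\[
\eps_n(x):=\EE\Tr[(\omega-\e^x\bar\omega)_+]\quad(x\geq0),\qquad
\eps_n:=\eps_n(0)=\tfrac12\EE\|\omega-\bar\omega\|_1,\qquad
D_n:=\EE\,D(\omega\Vert\bar\omega).
\]
\end{defn}

Each task comes with weights $\nu_t>0$ on $\sA_t$ and a \emph{schedule} $b=(b_t)$ of real numbers:
\begin{center}
\begin{tabular}{llll}
\hline
Task & Meaning of $M_t$ & $\nu_t$ & $b_t$\\
\hline
Privacy amplification & number of keys at time $t$ & $\I$ & $\log M_t$\\
Convex splitting, soft covering & number of nodes at depth $t$ & $\tau_t$ & $-\log M_t$\\
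Decoupling & dimension of $\sC_{\leq t}$ & $\I$ & $2\log M_t-\log|\sA_{\leq t}|$\\
\hline
\end{tabular}
\end{center}
The deviation created at time $t$ is described by the map
\[
\mathcal E_t(X):=\Phi_t(X)-\Phi_{t-1}(\Tr_{\sA_t}X)\otimes\pi_t ,
\]
which vanishes unless $t$ is active. The two properties are the following.
\begin{enumerate}
\item[(U)] For every $t$ and every operator $Y$ on $\sA_{\leq t}$,
\[
\EE\big\|\pi_{\leq t}^{-1/2}\,\mathcal E_t\big(\nu_{\leq t}^{1/2}Y\big)\big\|_2^2\leq\e^{b_t}\|Y\|_2^2 .
\]
\item[(L)] For every seed, every $t$ and every bounded $Q\geq0$ on $\sA_{\leq t}\sE$, there is a bounded $\widehat Q\geq0$ on $\sC_{\leq t}\sE$ with
\[
V_tQV_t^*\leq\widehat Q\otimes\I_{\sF_t},\qquad
\Tr[(\pi_{\leq t}\otimes\rho_\sE)\widehat Q]\leq\e^{-b_t}\Tr[(\nu_{\leq t}\otimes\rho_\sE)Q].
\]
If $\rho$ and the $\nu_t$ are classical on the registers $\sA_t$, this is required only for classical (block-diagonal) $Q$.
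\end{enumerate}
Property (U) is a one-step form of the usual second-moment estimates \cite{Renner,DBWR}. Property (L) transfers a test from the source to the output.

For $\T\subseteq\{1,\dots,n\}$, define the simultaneous smoothing distance
\begin{align}\label{eq:Delta}
\Delta(\theta):=\min\Big\{\|\sqrt\rho-\xi\|_2^2:\ \Tr_{\sA_{>t}}[\xi\xi^*]\leq\e^{-\theta_t}\nu_{\leq t}\otimes\rho_\sE\ \text{ for all }t\in\T\Big\}.
\end{align}
The choice $\xi=0$ shows that $\Delta\leq1$. When $\nu_t=\I$, this is the squared Bures distance from $\rho$ to the positive operators whose first $t$ registers have min-entropy at least $\theta_t$ relative to $\rho_\sE$, for every $t\in\T$.

\begin{theo}[Arbitrary sources]\label{theo:general}
Let $x\geq0$, and let $a$ and $\delta$ be as in \eqref{eq:ruin}. Then
\[
\Delta(b-x)\;\leq\;\eps_n(x)\;\leq\;\Delta(b-x+a)+2\delta .
\]
The lower bound holds under \textup{(L)}, for any $\T$. The upper bound holds under \textup{(U)}, if $\T$ contains all active times.
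\end{theo}

\begin{proof}
\emph{Lower bound.} Fix the seed. Take bounded $Q_t\geq0$ on $\sA_{\leq t}\sE$, and let $\widehat Q_t$ be given by (L). The isometries after time $t$ do not act on $\sC_{\leq t}\sE$, so $V_nQ_tV_n^*\leq\widehat Q_t\otimes\I$. Put $Q=\sum_tQ_t$ and $\widehat Q=\sum_t\widehat Q_t$.

The function $f(y)=y/(1+y)$ is operator monotone and vanishes at zero. Hence $V_nf(Q)V_n^*\leq f(\widehat Q)\otimes\I$. Since $f(y)\leq\min\{1,y\}$,
\[
\Tr[(\omega-\e^x\bar\omega)_+]\geq\Tr[(\omega-\e^x\bar\omega)f(\widehat Q)]
\geq\Tr[\rho f(Q)]-\sum_{t\in\T}\e^{x-b_t}\Tr[(\nu_{\leq t}\otimes\rho_\sE)Q_t].
\]
By Lemma~\ref{lemm:dual}, the supremum of the right-hand side is $\Delta(b-x)$. In the classical case, pinching the $Q_t$ does not decrease the right-hand side, because $f$ is operator concave. So classical $Q_t$ suffice there.

\emph{Upper bound.} Let $\xi$ attain $\Delta(\theta)$ for $\theta=b-x+a$, and put $\xi'=\sqrt\rho-\xi$. Then $\|\xi'\|_2\leq1$ and
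\begin{align}\label{eq:three}
\rho=\xi'\xi'^*+\xi\sqrt\rho+(\xi\xi'^*)^* .
\end{align}
Let $\mathcal E(X):=\Phi_n(X)-\pi_{\leq n}\otimes\Tr_{\sA_{\leq n}}X$, so that $\mathcal E(\rho)=\omega-\bar\omega$. By telescoping,
\begin{align}\label{eq:telescope}
\mathcal E(X)=\sum_{t\in\T}\mathcal E_t(\Tr_{\sA_{>t}}X)\otimes\pi_{>t}.
\end{align}

Consider $X=\xi\zeta^*$ with $\|\zeta\|_2\leq1$. Move the index of $\sA_{>t}$ from the rows of $\xi$ and $\zeta$ to their columns. This gives operators $\xi_t,\zeta_t$ with the same Hilbert--Schmidt norms, with $\Tr_{\sA_{>t}}X=\xi_t\zeta_t^*$, and with $\xi_t\xi_t^*\leq\e^{-\theta_t}\nu_{\leq t}\otimes\rho_\sE$. The last inequality means that $\xi_t=\e^{-\theta_t/2}(\nu_{\leq t}\otimes\rho_\sE)^{1/2}K_t$ for a contraction $K_t$. Thus
\[
\Tr_{\sA_{>t}}X=(\nu_{\leq t}\otimes\rho_\sE)^{1/2}Y_t,\qquad\|Y_t\|_2\leq\e^{-\theta_t/2}.
\]
Property (U) extends to operators on $\sA_{\leq t}\sE$, by expansion in an orthonormal basis of Hilbert--Schmidt operators on $\sE$. Inserting this in \eqref{eq:telescope} gives
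\[
\mathcal E(\xi\zeta^*)=\bar\omega^{1/2}Y_\zeta,\qquad
\EE\|Y_\zeta\|_2\leq\sum_{t\in\T}\e^{(b_t-\theta_t)/2}=\e^{x/2}\delta .
\]

Finally, let $T$ be the projection onto the positive part of $\omega-\e^x\bar\omega$. Then $\|T\bar\omega^{1/2}\|_2^2=\Tr[\bar\omega T]\leq\e^{-x}$. By \eqref{eq:three},
\[
\Tr[(\omega-\e^x\bar\omega)_+]\leq\Tr[T\mathcal E(\rho)]
\leq\|\xi'\|_2^2+\e^{-x/2}\big(\|Y_{\sqrt\rho}\|_2+\|Y_{\xi'}\|_2\big).
\]
Averaging over the seed completes the proof.
\end{proof}

We call the source \emph{independent} if $\sE=\sE_1\cdots\sE_n$ and $\rho=\bigotimes_i\rho_{\sA_i\sE_i}$. Its walk is defined by \eqref{eq:walk} with
\[
\rho_i=\rho_{\sA_i\sE_i},\qquad\sigma_i=\nu_i\otimes\rho_{\sE_i}.
\]
For an infinite stream, $\eps_n$ and $D_n$ are nondecreasing in $n$ by data processing. We denote their limits by $\eps_\infty$ and $D_\infty$. Besides the ruin probability, we use the expected deficit
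\[
L(\theta):=\EE\Big[\sup_{t\in\T}(\theta_t-S_t)_+\Big]=\int_0^\infty r(\theta-x)\dd x .
\]

\begin{theo}[Independent sources]\label{theo:ruin}
For an independent source and $n\leq\infty$,
\begin{align}\label{eq:trace-ruin}
r(b-a)-2\delta\;\leq\;\eps_n\;\leq\;r(b+3a)+6\delta .
\end{align}
If each $\sE_i$ is finite-dimensional, then also, for every $\eta\in(0,\frac13)$,
\begin{align}\label{eq:KL-ruin}
\frac{L(b-a)}{1+\eta}-\frac{4\delta}\eta\;\leq\;D_n\;\leq\;\frac{L(b+3a)}{1-3\eta}+\frac{12\delta}\eta+\eps_n .
\end{align}
Here $a$ is any sequence of margins with $\delta<\infty$. The lower bounds hold under \textup{(L)}, for any $\T$. The upper bounds hold under \textup{(U)}, if $\T$ contains all active times.
\end{theo}

\begin{proof}
By monotone convergence it suffices to treat finite $n$. We claim that
\begin{align}\label{eq:Delta-ruin}
r(\theta-a)-2\delta\leq\Delta(\theta)\leq r(\theta+2a)+4\delta .
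\end{align}
For the lower bound, trace out $\sE_{>t}$ in the constraints of \eqref{eq:Delta} and use Theorem~\ref{theo:smooth}(b).

For the upper bound, take $\xi$ and $\varsigma_t$ from Theorem~\ref{theo:smooth}(a) with thresholds $\theta+a$. Then $d:=\|\sqrt\rho-\xi\|_2$ satisfies $d^2\leq r(\theta+2a)+\delta$, and
\[
\Tr_{\sA_{>t}}[\xi\xi^*]\leq\e^{-\theta_t}\nu_{\leq t}\otimes\varsigma,\qquad
\varsigma:=\sum_{j\in\T}\e^{-a_j}\rho_{\sE_{\leq j}}\otimes\Tr_{\sA_{>j}}[\varsigma_j].
\]
We have $\Tr[\varsigma]\leq\delta^2$. Lemma~\ref{lemm:ref} therefore gives a contraction $K$ on $\sE$ with $K\varsigma K^*\leq\rho_\sE$ and $\|(\I-K)\sqrt\rho\|_2\leq\sqrt2\,\delta$. So $K\xi$ is feasible in \eqref{eq:Delta}, and $\sqrt{\Delta(\theta)}\leq d+\sqrt2\,\delta$. Because $\Delta\leq1$, this implies $\Delta(\theta)\leq d^2+2\sqrt2\,\delta$, which proves \eqref{eq:Delta-ruin}.

Now combine \eqref{eq:Delta-ruin} with Theorem~\ref{theo:general}, using the margins $a+\eta x$ in both. For all $x\geq0$,
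\[
r\big(b-a-(1+\eta)x\big)-2\delta\e^{-\eta x/2}\leq\eps_n(x)\leq r\big(b+3a-(1-3\eta)x\big)+6\delta\e^{-\eta x/2}.
\]
Setting $x=0$ gives \eqref{eq:trace-ruin}. Integrating over $x$ and using Lemma~\ref{lemm:frenkel} gives \eqref{eq:KL-ruin}.
\end{proof}

\subsection{Privacy Amplification}\label{sec:PA}

\begin{defn}[Causal privacy amplification]
Let the registers $\sA_t=\sX_t$ be classical.
\begin{enumerate}
\item The public seed selects functions $h_t:\sX_{\leq t}\to\sZ_t$.
\item At time $t$, Alice releases $h_t(x_{\leq t})$. The target state is uniform on $\sZ_t$.
\end{enumerate}
Put $M_t=|\sZ_1|\cdots|\sZ_t|$ and $M_0=1$, and let $h_{\leq t}$ be the key at time $t$. The family is \emph{causally universal} if, for all $t$ and all strings $x,x'$ of length $t$ that first differ at position $u$,
\begin{align}\label{eq:universal}
\Pr\{h_{\leq t}(x)=h_{\leq t}(x')\}=M_{u-1}/M_t .
\end{align}
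\end{defn}

Independent uniformly random functions $h_t$ satisfy \eqref{eq:universal}. So does a random convolution. Let $\sX_t=\mathbb F_2^d$ and $\sZ_t=\mathbb F_2^{k_t}$ with $k_t\leq k$. Take independent uniform $k\times d$ matrices $G_0,G_1,\dots$, and let $h_t$ consist of the first $k_t$ bits of $\sum_{j\leq t}G_{t-j}x_j$. At each time $t\geq u$, the difference of the sums for $x$ and $x'$ contains the fresh uniform vector $G_{t-u}(x_u-x_u')$, and \eqref{eq:universal} follows.

\begin{prop}\label{prop:PA}
Let $\nu_t=\I$ and $b_t=\log M_t$. Every causal hash family satisfies \textup{(L)}, and every causally universal family satisfies \textup{(U)}.
\end{prop}

Theorems~\ref{theo:general} and~\ref{theo:ruin} therefore describe the optimal error over all causal hash families. With Remark~\ref{rem:margin}, this proves \eqref{eq:intro-ruin}.

\begin{proof}
Take $V_t|x\rangle=|h_{\leq t}(x)\rangle|x\rangle$. For $Q=\sum_x|x\rangle\langle x|\otimes Q_x$, the operator $\widehat Q=\sum_x|h_{\leq t}(x)\rangle\langle h_{\leq t}(x)|\otimes Q_x$ satisfies (L).

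For (U), let $y_x$ be the diagonal entries of $Y$. The second term of $\mathcal E_t(Y)$ is an orthogonal projection of the first. Hence
\[
M_t\,\EE\|\mathcal E_t(Y)\|_2^2=\sum_{x,x'}\bar y_xy_{x'}\Big(M_t\Pr\{h_{\leq t}(x)=h_{\leq t}(x')\}-M_{t-1}\Pr\{h_{\leq t-1}(x)=h_{\leq t-1}(x')\}\Big).
\]
By \eqref{eq:universal}, the bracket vanishes for $x\neq x'$. For $x=x'$ it equals $M_t-M_{t-1}\leq M_t$.
\end{proof}

For correlated sources, one often knows only R\'enyi entropies. The trace inequality of \cite{CGHHL} then gives an explicit, though less precise, companion to Theorem~\ref{theo:general}. Write $\widetilde Q_{1+s}(A\Vert B)=\Tr[(B^{-\frac{s}{2(1+s)}}AB^{-\frac{s}{2(1+s)}})^{1+s}]$ and $c_s=s^s(1-s)^{1-s}$.

\begin{prop}\label{prop:renyi}
For any classical-quantum source with finite-dimensional $\sE$, any causally universal family and any $s\in(0,1]$,
\[
D_n\leq\frac{c_s}s\sum_{t\leq n}(M_t-M_{t-1})^s\,\widetilde Q_{1+s}\big(\rho_{\sX_{\leq t}\sE}\Vert\I\otimes\rho_\sE\big).
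\]
\end{prop}

\begin{proof}
Assume $\rho_\sE>0$, and let $\rho(x_{\leq t})$ be Eve's unnormalized state given a prefix. Put
\[
B_t(x):=\rho_\sE+\sum_{u\leq t}(M_u-M_{u-1})\rho(x_{\leq u}).
\]
By \eqref{eq:universal} and summation by parts, $B_n(x)$ is the expectation of $M_n\sum_{x':\,h_{\leq n}(x')=h_{\leq n}(x)}\rho(x')$. Operator concavity of the logarithm, followed by telescoping, gives
\[
D_n\leq\sum_x\Tr[\rho(x)(\log B_n(x)-\log\rho_\sE)]
=\sum_{t\leq n}\sum_{x_{\leq t}}\Tr[\rho(x_{\leq t})(\log B_t(x)-\log B_{t-1}(x))].
\]
To each nonzero term apply $\Tr[A(\log(A+B)-\log B)]\leq\frac{c_s}s\widetilde Q_{1+s}(A\Vert B)$ \cite[Theorem~1]{CGHHL}, with $A=(M_t-M_{t-1})\rho(x_{\leq t})$ and $B=B_{t-1}(x)$. The claim follows because $B_{t-1}(x)\geq\rho_\sE$ and $\widetilde Q_{1+s}$ is nonincreasing in its second argument.
\end{proof}

\subsection{Convex Splitting and Soft Covering}\label{sec:tree}

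The following is a tree version of the convex split of Anshu, Devabathini and Jain \cite{ADJ}.

\begin{defn}[Convex splitting on a tree]
Let $\tau_t>0$ be states on $\sA_t$. Take a rooted tree in which each node at depth $t-1$ has $M_t/M_{t-1}$ children, where $M_0=1$.
\begin{enumerate}
\item Alice starts at the root. At time $t$, she moves to a uniformly random child of her current node, and keeps this choice private.
\item She places $\sA_t$ at that node, prepares $\tau_t$ at every other node of depth $t$, and releases all $M_t$ registers. The target state is $\pi_t=\tau_t^{\otimes M_t}$.
\end{enumerate}
\end{defn}

Suppose that the source is independent, $\sA_t=\sX_t$ is classical, and $\tau_t$ is the distribution of $\sX_t$. The released registers then form a random tree code with independent labels, and
\[
\eps_n=\frac12\,\EE\,\Big\|\frac1{M_n}\sum_{v}\rho_{\sE_1}^{x_1(v)}\otimes\dots\otimes\rho_{\sE_n}^{x_n(v)}-\rho_\sE\Big\|_1 .
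\]
Here $x(v)$ is the codeword on the path to the leaf $v$, and the expectation is over the code. This is soft covering with a random tree code.

\begin{prop}\label{prop:tree}
Convex splitting on a tree satisfies \textup{(U)} and \textup{(L)} with $\nu_t=\tau_t$ and $b_t=-\log M_t$.
\end{prop}

For soft covering, the resulting lower bounds concern the average over the random code, not the best code.

\begin{proof}
For a node $v$ at depth $t$, let $X_{[v]}$ be the operator $X$ placed on the path to $v$. Put $X=\tau_{\leq t}^{1/2}Y$ and $X^0=X-\Tr_{\sA_t}[X]\otimes\tau_t$. Then
\[
\mathcal E_t(X)=\frac1{M_t}\sum_vX^0_{[v]}\otimes\tau_{\text{other nodes}} .
\]
Use the inner product $\Tr[X^*\tau^{-1}X']$, where $\tau$ is the product of the states $\tau_j$ on the registers involved. An operator whose partial trace over one register vanishes is orthogonal to every operator that carries the state $\tau_j$ on that register. This shows that the norm of $X^0$ is at most that of $X$, which is $\|Y\|_2$. It also shows that the $M_t$ summands are orthogonal. This proves (U).

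For (L), purify the random choices and the states $\tau_j$. Then $V_t=M_t^{-1/2}\sum_vV_{[v]}\otimes|v\rangle$, where the isometry $V_{[v]}$ puts the input on the path to $v$. Let $\widehat Q=\sum_vQ_{[v]}$. It satisfies the trace condition with equality, and $V_{[v]}QV_{[v]}^*\leq\widehat Q\otimes\I$ for each $v$. For any vector $\phi=\sum_v\phi_v\otimes|v\rangle$, the Cauchy--Schwarz inequality gives
\[
\big\|\sqrt Q\,V_t^*\phi\big\|^2\leq\sum_v\big\|\sqrt Q\,V_{[v]}^*\phi_v\big\|^2\leq\langle\phi,(\widehat Q\otimes\I)\phi\rangle . \qedhere
\]
\end{proof}

\subsection{Quantum Information Decoupling}\label{sec:dec}

\begin{defn}[Causal decoupling]
At time $t$, Alice applies a unitary $U_t:\sF_{t-1}\sA_t\to\sC_t\sF_t$ and releases $\sC_t$. She uses no ancillas, and the target state is maximally mixed. Put $M_t=|\sC_{\leq t}|$, so that $|\sF_t|=|\sA_{\leq t}|/M_t$.
\end{defn}

\begin{prop}\label{prop:dec}
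Let $\nu_t=\I$ and $b_t=\log(M_t/|\sF_t|)$. Every choice of unitaries satisfies \textup{(L)}, and independent Haar-random unitaries satisfy \textup{(U)}.
\end{prop}

\begin{proof}
Averaging over the Weyl operators on $\sF_t$ shows that $Q'\leq|\sF_t|\Tr_{\sF_t}[Q']\otimes\I$ for every $Q'\geq0$. Hence $\widehat Q=|\sF_t|\Tr_{\sF_t}[V_tQV_t^*]$ satisfies (L).

For (U), let $t$ be active and fix $U_1,\dots,U_{t-1}$. Expand $V_{t-1}YV_{t-1}^*=\sum_jB_j\otimes Y_j$, where the $B_j$ are orthonormal operators on $\sC_{\leq t-1}$. With $Y_j^0$ the traceless part of $Y_j$, we have $\mathcal E_t(Y)=\sum_jB_j\otimes\Tr_{\sF_t}[U_tY_j^0U_t^*]$. The unitary group acts irreducibly on traceless matrices, so Schur's lemma gives
\[
\EE\big\|\Tr_{\sF_t}[U_tY_j^0U_t^*]\big\|_2^2=|\sF_t|\,\frac{|\sC_t|^2-1}{|\sC_t|^2|\sF_t|^2-1}\,\|Y_j^0\|_2^2\leq\frac{\|Y_j\|_2^2}{|\sF_t|}.
\]
Summing over $j$ and multiplying by $M_t$ proves (U).
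\end{proof}

\subsection{Limit Laws}\label{sec:limits}

From now on the source is i.i.d.\ and $\nu_t$ does not depend on $t$. Put $m=\EE[S_1]$ and $V=\operatorname{Var}S_1$, and assume $0<V<\infty$. For privacy amplification and decoupling, $m$ is the conditional entropy $H(\sA|\sE)$. For soft covering, $m=-I(\sX:\sE)$. We write $Z_t=tm-S_t$ for the centered walk.

\begin{coro}[Finite horizon]\label{coro:brown}
Let $g:[0,1]\to(0,\infty)$ be continuous. For each $n$, take a scheme satisfying \textup{(U)} and \textup{(L)}, and a set $\T_n$ that contains its active times and leaves only gaps of length $o(n)$ in $[0,n]$. Suppose that $b_t=tm-\sqrt n\,g(t/n)+o(\sqrt n)$ uniformly on $\T_n$. Then, for a standard Brownian motion $W$,
\[
\lim_{n\to\infty}\eps_n=\Pr\big\{\sqrt V\,W_u>g(u)\text{ for some }u\in[0,1]\big\}.
\]
\end{coro}

\begin{proof}
Use \eqref{eq:trace-ruin} with $a_t=4\log n$, so that $\delta\leq1/n$. By Donsker's theorem, $\max_{t\in\T_n}(Z_t/\sqrt n-g(t/n))$ converges in law to $\max_{u\in[0,1]}(\sqrt V\,W_u-g(u))$. It remains to check that this maximum has no atom at zero. Since $g(0)>0$, a maximum equal to zero is also the maximum over $[u_0,1]$ for some rational $u_0>0$. The latter is $\sqrt V\,W_{u_0}$ plus an independent variable, and so has no atoms.
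\end{proof}

For example, take privacy amplification with $H=H(\sX|\sE)>0$ and key length $(tH-c\sqrt n)_+$, rounded to whole bits, where $c>0$. By the reflection principle, the optimal error tends to $2\Pr\{W_1>c/\sqrt V\}$. This is exactly twice the limiting error for releasing the same key in one block at time $n$ \cite{SGC}.

\begin{coro}[Infinite horizon, trace distance]\label{coro:LIL}
Assume $\EE|S_1|^3<\infty$. Let $\varphi\geq2$ be nondecreasing with $\varphi(t)=O(\log t)$, and put
\[
\beta(t)=tm-\sqrt{Vt}\,\varphi(t),\qquad J(\varphi)=\int_1^\infty\varphi(t)\,\e^{-\varphi(t)^2/2}\,\frac{\mathrm{d}t}t .
\]
\begin{enumerate}
\item[(a)] Suppose $J(\varphi)<\infty$. For each $\eps>0$ there is a constant $c$ such that $\eps_\infty\leq\eps$ for every scheme satisfying \textup{(U)} with $b_t\leq\beta(t)-c$ at all active times.
\item[(b)] Suppose $J(\varphi)=\infty$. Then $\eps_\infty=1$ for every scheme satisfying \textup{(L)} with $\inf_t(b_t-\beta(t))>-\infty$.
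\end{enumerate}
\end{coro}

\begin{proof}
Use the margins of Remark~\ref{rem:margin}, and note that $a_t=o(\sqrt t/\varphi(t))$. The functions $\varphi\pm1/\varphi$ are nondecreasing, and $J(\varphi\pm1/\varphi)$ is finite exactly when $J(\varphi)$ is.

(a) By Lemma~\ref{lemm:feller}, almost surely $Z_t\leq\sqrt{Vt}\,(\varphi(t)-1/\varphi(t))$ for all large $t$. Hence $U:=\sup_t(\beta(t)+3a_t-S_t)$ is almost surely finite. By \eqref{eq:trace-ruin}, $\eps_\infty\leq\Pr\{U>c\}+6\delta_0$. Choose $\delta_0$ small and then $c$ large.

(b) By the same lemma, almost surely $Z_t>\sqrt{Vt}\,(\varphi(t)+1/\varphi(t))$ infinitely often. Hence $r(b-a)=1$ for $\T=\mathbb N$. So $\eps_\infty\geq1-2\delta_0$ for every $\delta_0$.
\end{proof}

If $\varphi(t)=\sqrt{\kappa\log\log t}$ for large $t$, then $J(\varphi)$ is finite exactly when $\kappa>2$. For privacy amplification with $H>0$, the key length $(tH-\sqrt{\kappa Vt\log\log t}-c)_+$ can thus be sustained forever with arbitrarily small total error when $\kappa>2$ and $c$ is large. When $\kappa\leq2$, every causal hash family with this key length has total error one, for every $c$.

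For soft covering, suppose that the tree has branching number $\e^R$ after its first level. If $R>I(\sX:\sE)$, part (a) shows that a large first level makes $\eps_\infty$ arbitrarily small. If $R\leq I(\sX:\sE)$, part (b) with $\varphi\equiv2$ gives $\eps_\infty=1$. For commuting states, this is the threshold of Kahane and Peyri\`ere \cite{KP}.

\begin{coro}[Infinite horizon, relative entropy]\label{coro:KL}
Assume that $\sE_1$ is finite-dimensional, and put $\beta(t)=tm-\sqrt{\kappa Vt\log t}$ with $\kappa>0$.
\begin{enumerate}
\item[(a)] Suppose $\kappa>1$. For each $\eps>0$ there is a constant $c$ such that $D_\infty\leq\eps$ for every scheme satisfying \textup{(U)} with $b_t\leq\beta(t)-c$ at all active times.
\item[(b)] Suppose $\kappa<1$. Then $D_\infty=\infty$ for every scheme satisfying \textup{(L)} with $\inf_t(b_t-\beta(t))>-\infty$.
\end{enumerate}
\end{coro}

\begin{proof}
The steps of the walk are bounded, so $\Lambda(z):=\log\EE[\e^{zZ_1}]=(1+o(1))Vz^2/2$ as $z\to0$. We use \eqref{eq:KL-ruin} with $\eta=1/6$.

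(a) Take the margins of Remark~\ref{rem:margin}, and put $U=\sup_t(\beta(t)+3a_t-S_t)_+$. We show that $\EE[U]<\infty$. Choose $1<q<\kappa'<\kappa$, and let $v=\sqrt{\kappa'Vs\log s}$. For large $s$ and $t\in[s,qs]$, we have $\beta(t)+3a_t-S_t\leq Z_t-v$. Doob's inequality gives $\Pr\{\max_{t\leq qs}Z_t\geq y\}\leq\e^{-zy+qs\Lambda(z)}$ for $z>0$. Take $z=v/(qsV)$ and integrate over $y\geq v$:
\[
\EE\Big[\max_{t\leq qs}(Z_t-v)_+\Big]\leq\frac1z\,\e^{-zv+qs\Lambda(z)}=s^{\frac12-\frac{\kappa'}{2q}+o(1)}.
\]
This is summable along $s=q^j$, so $\EE[U]<\infty$. Theorem~\ref{theo:ruin} now gives
\[
D_\infty\leq2\,\EE[(U-c)_+]+\Pr\{U>c\}+78\,\delta_0 .
\]
Choose $\delta_0$ small and then $c$ large.

(b) Take $\T=\{n\}$, $a_n=0$ and $\kappa<\kappa'<1$. The moderate deviation principle \cite[Theorem~3.7.1]{DZ} gives $\Pr\{Z_n\geq\sqrt{\kappa'Vn\log n}\}=n^{-\kappa'/2+o(1)}$. On this event, $b_n-S_n\geq\sqrt n$ when $n$ is large. Hence $D_n\geq\frac67\,n^{(1-\kappa')/2+o(1)}-24$, which tends to infinity.
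\end{proof}

The two thresholds differ because the trace distance records whether the walk crosses the schedule, while the relative entropy records how far it crosses.

\appendix
\section{Auxiliary Lemmas}\label{sec:lemmas}

\begin{lemm}[Duality]\label{lemm:dual}
Let $\rho$ be a state on $\HH$. For each $t$ in a finite set, let $\mathcal K_t$ be a tensor factor of $\HH$, possibly all of $\HH$, and let $\gamma_t\geq0$ be trace-class on $\mathcal K_t$. Then
\[
\min\big\{\|\sqrt\rho-\xi\|_2^2:(\xi\xi^*)_{\mathcal K_t}\leq\gamma_t\ \forall t\big\}
=\sup_{Q_t\geq0}\left\{\Tr\left[\rho\,\frac Q{\I+Q}\right]-\sum_t\Tr[\gamma_tQ_t]\right\},
\]
where $(\cdot)_{\mathcal K_t}$ is the marginal, each $Q_t$ is bounded on $\mathcal K_t$, and $Q=\sum_tQ_t\otimes\I$.
\end{lemm}

\begin{proof}
Let $F(\xi,(Q_t))=\|\sqrt\rho-\xi\|_2^2+\langle\xi,Q\xi\rangle-\sum_t\Tr[\gamma_tQ_t]$. Its supremum over $(Q_t)$ is $\|\sqrt\rho-\xi\|_2^2$ if $\xi$ is feasible, and $+\infty$ otherwise. Its minimum over $\xi$ is attained at $(\I+Q)^{-1}\sqrt\rho$, and equals the expression in braces on the right. This proves ``$\geq$''.

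That minimizer lies in the Hilbert--Schmidt unit ball, which is weakly compact. Also, $F$ is convex and weakly lower semicontinuous in $\xi$, and affine and norm-continuous in $(Q_t)$. Sion's minimax theorem \cite{Sion}, applied on the unit ball, gives ``$\leq$'' and shows that the minimum is attained.
\end{proof}

The next lemma uses the contraction of Datta and Renner \cite{DR}.

\begin{lemm}[Changing the reference state]\label{lemm:ref}
Let $\rho,\varsigma\geq0$ be trace-class. There is a contraction $K$ with $K\varsigma K^*\leq\rho$ and $\Tr[\rho(\I-K)^*(\I-K)]\leq2\Tr[\varsigma]$.
\end{lemm}

\begin{proof}
Since $\rho\leq\rho+\varsigma$, there is a contraction $K$ with $K(\rho+\varsigma)^{1/2}=\rho^{1/2}$. Then $K(\rho+\varsigma)K^*=\rho$, which gives the first claim. Next, $0\leq(\I-K)^*(\I-K)\leq2\I-K-K^*$. So the trace in the second claim is at most
\[
\Tr[(\rho+\varsigma)(2\I-K-K^*)]=2\Tr[\rho+\varsigma]-2\Tr[\rho^{1/2}(\rho+\varsigma)^{1/2}]\leq2\Tr[\varsigma]. \qedhere
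\]
\end{proof}

\begin{lemm}[Frenkel's formula \cite{Frenkel,HT}]\label{lemm:frenkel}
For finite-dimensional states $\omega$ and $\bar\omega$,
\[
D(\omega\Vert\bar\omega)=\int_0^\infty\Tr[(\omega-\e^x\bar\omega)_+]\dd x+\int_0^\infty\e^{-x}\Tr[(\bar\omega-\e^x\omega)_+]\dd x .
\]
The second integral lies between $0$ and $\frac12\|\omega-\bar\omega\|_1$.
\end{lemm}

\begin{lemm}[Kolmogorov--Erd\H{o}s--Feller test \cite{Feller}]\label{lemm:feller}
Let $Z_t$ be a sum of $t$ i.i.d.\ variables with mean zero, variance $V>0$ and finite third absolute moment. Let $\varphi>0$ be nondecreasing, and let $J(\varphi)$ be as in Corollary~\ref{coro:LIL}. The probability that $Z_t>\sqrt{Vt}\,\varphi(t)$ infinitely often is $0$ if $J(\varphi)<\infty$, and $1$ if $J(\varphi)=\infty$.
\end{lemm}

\end{document}
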